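# Steiner Spectral Rounding for Defense Against False-Data Injection Under Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi and Zhang modelled the cheapest defense of selected state variables as a Steiner tree problem. Their criterion ignores noise, and a tree that meets it can leave room for a large, nearly invisible bias. We study how to keep this bias within given tolerances in the DC model.

The main result is a rounding theorem for graphs whose edge costs equal their resistances. Given a tree of cost $s$ on $k$ terminals and a fractional subgraph of cost $X$, we find a subgraph of cost $(\sqrt s+O(\sqrt{\Lambda X/\varepsilon}))^2$ whose Schur complement on the terminals is at least $1-\varepsilon$ times the fractional one. Here $\Lambda=O(1)$ for graphs excluding a fixed minor, including planar graphs, and $\Lambda=O(\varepsilon^{-2}\log k)$ for all graphs. For fixed $\varepsilon$, the latter bound is optimal up to a factor $\log\log k$.

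As a consequence, the minimum number of secured meters can be approximated within a constant factor, with tolerances relaxed by a fixed factor $1+\varepsilon$. This holds in planar, bounded-degree networks in which every line has a flow meter and all meters have comparable accuracy in angle units.

## I. Introduction

### A. Motivations and summary of contributions

An attacker who alters meter readings consistently with the network equations can move the state estimate without raising an alarm [2]. Securing $n$ suitable meters, one per state variable, excludes such attacks [3]. Bi and Zhang [1] observed that far fewer meters suffice when only a subset $\mathcal D$ of the state variables matters. They described the cheapest defense as a variant of the Steiner tree joining $\mathcal D$ to the reference bus.

That defense excludes perfectly consistent attacks. A real detector must also accept the inconsistencies caused by noise, and an attacker can accumulate these along a secured path. Take a $t\times t$ grid of identical flow meters, with the reference and the critical bus at opposite corners. The optimal defense of [1] is a shortest path, and it leaves a bias of order $\sqrt t$ noise units. Securing the whole grid leaves order $\sqrt{\log t}$. We ask what a prescribed level of protection costs between these extremes.

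Our contributions are as follows.

- When edge costs equal resistances, we round any fractional design while retaining a $1-\varepsilon$ share of its information about all linear combinations of the terminals simultaneously. The additive cost is that of a Steiner tree, however large the network is (Theorem 1).
- For planar networks of identical flow meters, this determines the cost of protection up to a constant factor and the slack $1+\varepsilon$. It is the Steiner tree size plus the value of a convex program (Corollary 1).
- For flow meters of comparable accuracy, together with meters that are local in the sense of Definition 2, we approximate the optimal defense with slack $1+\varepsilon$. The ratio is $O(1/\varepsilon)$ on planar networks and $O(\varepsilon^{-1}\log n)$ in general (Theorem 2).
- On general graphs, the rounding must lose a factor $\Omega(\log k/\log\log k)$ (Theorem 3).

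### B. Related works

Protection under the exact rank criterion is studied in [1], [3], [5]. The exact algorithms of [1] take exponential time, and its heuristic has no approximation guarantee. Kosut et al. [4] studied the tradeoff between bias and detection under noise.

For flow meters, our problem is network design with effective resistance constraints. Chan et al. [6] gave an 8-approximation for the budgeted problem with one pair of terminals, unit costs and unit resistances. Allen-Zhu et al. [7] and Lau and Zhou [8] round the entire Laplacian. They need a budget, or an additive cost, of order at least $n$, which is the expense that [1] set out to avoid. Li and Schild [9] sparsify a graph relative to its terminals, but they contract and reweight edges, which cannot be done to meters. We know of no published constant-factor guarantee for many terminals when the optimum is much smaller than $n$.

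The proof adapts four known ideas:

- the duality between vertex sparsification and Lipschitz extension [10];
- the barrier method [11];
- charging against a potential that decreases across length scales, as in light spanners [12];
- rescaling a backbone to trade stretch for weight [13].

Section II gives the model, and Section III the main results. Section IV proves the rounding theorem, with one lemma deferred to the Appendix. Section V discusses applications, and Section VI concludes.

## II. Preliminary

### A. DC measurement model and stealthy attacks

There are $n+1$ buses, and the reference bus $R$ has angle zero. After each reading is divided by its noise level, the measurements are $\mathbf H\theta+\mathbf e$ with $\mathbf e\sim N(0,I)$. Let $h_m$ be the row of meter $m$. For a set $\mathcal P$ of meters, put
$$Q_{\mathcal P}(c)=\sum_{m\in\mathcal P}(h_mc)^2 .$$
For fractional weights, put $Q_x(c)=\sum_mx_m(h_mc)^2$.

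**Definition 1 (exposure):** The exposure of a linear combination $w^\top\theta$ is
$$\operatorname{ex}_{\mathcal P}(w)=\sup\{|w^\top c| : c_R=0,\ Q_{\mathcal P}(c)\le1\}.$$
We define $\operatorname{ex}_x$ in the same way.

To interpret this, let an attack $\mathbf a$ vanish on $\mathcal P$. If it moves the least-squares estimate by $c$, it moves the residual by $\mathbf a-\mathbf Hc$, whose squared norm is at least $Q_{\mathcal P}(c)$. An attack that moves the residual by at most $\tau$ therefore biases $w^\top\theta$ by at most $\tau\operatorname{ex}_{\mathcal P}(w)$.

Conversely, if $Q_{\mathcal P}(c)\le\tau^2$, the attacker can inject $\mathbf Hc$ outside $\mathcal P$. The readings are then within total variation distance $\tau/\sqrt{2\pi}$ of honest readings at $\theta+c$, which limits every detector.

### B. Protection model

We are given a nonempty set $\mathcal D$ of non-reference buses, a list $\mathcal W$ of vectors supported on $\mathcal D$, and tolerances $\rho_w>0$. The list may contain, for example, single angles and angle differences. The problem is
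$$\min|\mathcal P|\quad\text{s.t.}\quad \mathcal D\text{ is observable from }\mathcal P,\qquad \operatorname{ex}_{\mathcal P}(w)\le\rho_w\quad(w\in\mathcal W).\tag{1}$$
Observability means that every angle in $\mathcal D$ has finite exposure. For empty $\mathcal W$, this is the problem of [1].

Let $G=(V,E)$ have one vertex per bus and one edge per flow meter. An edge $e=uv$ has $(h_ec)^2=(c_u-c_v)^2/\ell_e$, where $\ell_e$ is the squared product of the noise level and the reactance. We call $\ell_e$ its *length*, and we scale angles so that $1\le\ell_e\le\kappa$. For edge weights $x$, write
$$\mathcal E_x(f)=\sum_{e=uv}x_e\frac{(f_u-f_v)^2}{\ell_e}.$$
We identify edge sets with their indicator vectors. Inequalities between quadratic forms hold for all arguments. On vector-valued arguments, forms are summed over coordinates.

**Definition 2 (locality):** The placement is *$\beta$-local* if $G$ is connected and each non-flow meter $m$ comes with a connected set $J_m$ of at most $\beta$ edges such that

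1. $(h_mc)^2\le\beta\,\mathcal E_{J_m}(c)$ for all $c$;
2. every edge lies in at most $\beta$ of these sets.

A connected placement of flow meters alone is 1-local. Suppose instead that every line has a flow meter, degrees are at most $\Delta\ge2$, and each bus has at most one injection meter, no more accurate than the adjacent flow meters. Taking $J_m$ to be the incident lines shows, by Cauchy–Schwarz, that the placement is $\Delta$-local. Injection meters that are more accurate by a bounded factor change $\beta$ by a bounded factor.

### C. Known results

Write $\partial S$ for the set of edges leaving $S$.

**Fact 1 [14]:** Let $U,Y\subseteq V$ and $\nu\in\mathbb R_+^E$. Suppose $\nu(\partial S)\ge1$ for every $S$ that avoids $U$ and meets $Y$. Then edges of total length at most $2\sum_e\ell_e\nu_e$ that join each vertex of $Y$ to $U$ can be found in polynomial time.

**Fact 2:** Let $u$ be a 1-Lipschitz map from a finite subset $U$ of a metric space to $\mathbb R^d$. It extends to the whole space with each of the following Lipschitz constants:

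- (a) $\sqrt d$, by extending each coordinate;
- (b) $O(\sqrt{\log|U|})$ [15];
- (c) $O(r^2)$, if the space is the shortest-path metric of a weighted graph with no $K_r$ minor [16].

**Fact 3 [15]:** For $k\ge2$ points of a Euclidean space and $\varepsilon\in(0,1)$, there is a 1-Lipschitz map of the whole space into dimension $O(\varepsilon^{-2}\log k)$ that retains a $1-\varepsilon$ share of each squared distance between the points. This is the Johnson–Lindenstrauss lemma followed by Kirszbraun's theorem.

**Fact 4 [15], [17, (14)]:** For large $k$, some 1-Lipschitz Hilbert-valued map on at most $k$ points of a metric space has no $K$-Lipschitz extension, where $K^2=\Omega(\log k/\log\log k)$.

Throughout, $C,C_0,C_1,C_2\ge1$ are absolute constants. Running times count arithmetic operations and calls to a semidefinite programming solver.

## III. Graphical Characterizations of Protection Under Noise

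### A. Steiner spectral rounding

Fix a set $T\subseteq V$ of $k\ge2$ terminals. The information that $x$ carries about $T$ is the Schur complement
$$\mathcal S_x(f)=\min\{\mathcal E_x(f') : f'=f\text{ on }T\}.$$
It is itself a Laplacian form: a nonnegative combination of the squares $(f_a-f_b)^2$ with $a,b\in T$.

**Theorem 1:** Let $G$ be connected, with lengths $\ell_e\ge1$ and no $K_r$ minor. Let $\varepsilon\in(0,\frac12]$ and
$$\Lambda=\min\{r^4,\ \varepsilon^{-2}\log_2k,\ \log_2|V|\}.$$
Let $F_0$ be a connected edge set whose vertices include $T$. Let $x\in[0,1]^E$ and $X=\sum_{e\notin F_0}\ell_ex_e$. Then there is a connected edge set $F\supseteq F_0$ with
$$\mathcal S_F\ge(1-\varepsilon)\mathcal S_x,\qquad \sqrt{\ell(F)}\le\sqrt{\ell(F_0)}+C\sqrt{\Lambda X/\varepsilon}.\tag{2}$$
It can be found in time polynomial in $\ell(E)$ and $1/\varepsilon$.

The proof is in Section IV. Taking $r=|V|+1$ covers every graph.

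**Remark 1:** The form of (2) is sharp even on a cycle. Join two terminals by unit-length paths with $N$ and $M\le N$ edges, and let $F_0$ be the first path. For $\varepsilon\le\frac13$, give the paths weights $1$ and $3\varepsilon M/N$. The fractional conductance is $(1+3\varepsilon)/N$, so $F$ needs both paths. Since $X=3\varepsilon M^2/N$,
$$\sqrt{\ell(F)}-\sqrt{\ell(F_0)}\ge\tfrac13\sqrt{X/(3\varepsilon)}.$$
In particular, the slack $\varepsilon$ cannot be removed.

**Corollary 1:** Suppose that $G$ is connected and all meters are flow meters of unit length. Let $s$ be the minimum size of a Steiner tree on $T=\mathcal D\cup\{R\}$. Let $\varphi$ be the minimum of $\sum_ex_e$ over all $x\in[0,1]^E$ that meet the tolerances. Every solution of (1) has at least $\max\{s,\varphi\}$ meters. If (1) is feasible, some set of at most
$$\bigl(\sqrt s+C\sqrt{\Lambda\varphi/\varepsilon}\bigr)^2$$
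meters makes $\mathcal D$ observable and meets the tolerances $(1+\varepsilon)\rho_w$.

*Proof:* A solution connects $T$ and is fractionally feasible, which gives the lower bound. For the upper bound, apply Theorem 1 and use $(1-\varepsilon)^{-1/2}\le1+\varepsilon$. ∎

### B. Near-optimal protection

**Theorem 2:** Suppose that the placement is $\beta$-local, $G$ has no $K_r$ minor, and (1) is feasible with optimum $\mathrm{OPT}$. For $\varepsilon\in(0,\frac12]$, one can find a set $\mathcal P$ from which $\mathcal D$ is observable, with
$$\operatorname{ex}_{\mathcal P}(w)\le(1+2\varepsilon)\rho_w\quad(w\in\mathcal W),\qquad |\mathcal P|=O\!\left(\frac{\kappa\beta^3}{\varepsilon}\min\{r^4,\log|V|\}\right)\mathrm{OPT}.$$
The time is polynomial in the input size, $\kappa$ and $1/\varepsilon$. If all meters are flow meters, the minimum may also include $\varepsilon^{-2}\log(|\mathcal D|+1)$.

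*Proof:* Put $J_e=\{e\}$ for flow meters and $\bar x_e=\sum_{m:\,e\in J_m}x_m$. Minimize $|x|=\sum_mx_m$ over $0\le x_m\le1$ subject to
$$\begin{aligned}
(w^\top c)^2&\le\rho_w^2\,Q_x(c)&&\text{for all }w\in\mathcal W\text{ and all }c\text{ with }c_R=0,\\
\bar x(\partial S)&\ge1&&\text{if }R\notin S\text{ and }S\text{ meets }\mathcal D,\\
\bar x(\partial S)&\ge x_m&&\text{if }R\notin S\text{ and }S\text{ meets }V(J_m).
\end{aligned}\tag{3}$$
Expressing the cut constraints by flows makes this a semidefinite program of polynomial size.

We check that (3) is a relaxation. Take an optimal solution of (1) and form the union of its sets $J_m$. Every bus of $\mathcal D$ lies in the component of $R$, since otherwise shifting its component would change no secured reading. Meters in other components do not affect exposures on $\mathcal D$, so an optimal solution has none. Its indicator vector thus satisfies (3). Hence an optimal $x$ has $|x|\le\mathrm{OPT}$.

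Let $\vartheta=\varepsilon/\beta^2$, and let $I$ be the set of non-flow meters with $x_m\ge\vartheta$. Let $T$ consist of $R$, $\mathcal D$ and the vertices of $J_m$ for $m\in I$. Fact 1, applied to $\bar x/\vartheta$, gives a connected $F_0$ on $T$ with $\ell(F_0)\le2\kappa\beta|x|/\vartheta$. Define
$$x'_e=\frac1{1+\varepsilon}\Bigl(x_e+\beta\sum_mx_m\Bigr),$$
where the sum is over non-flow meters $m\notin I$ with $e\in J_m$. Locality gives
$$x'_e\le1,\qquad \sum_e\ell_ex'_e\le\kappa\beta^2|x|,\qquad Q_x\le Q_I+(1+\varepsilon)\mathcal E_{x'}.$$

Round $x'$ to $F$ by Theorem 1, and put $\mathcal P=I\cup F$. The size bound follows from (2), $|I|\le|x|/\vartheta$ and $|F|\le\ell(F)$. Observability holds because $F$ connects $\mathcal D$ to $R$.

Given $c$, choose $c'$ equal to $c$ on $T$ with $\mathcal E_{x'}(c')=\mathcal S_{x'}(c)$. The meters of $I$ depend only on the values on $T$, so
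$$(w^\top c)^2=(w^\top c')^2\le\rho_w^2\,Q_x(c')\le\rho_w^2\,\frac{1+\varepsilon}{1-\varepsilon}\,Q_{\mathcal P}(c).$$
Finally, $(1+\varepsilon)/(1-\varepsilon)\le(1+2\varepsilon)^2$. ∎

### C. Necessity of the logarithmic factor

**Theorem 3:** For large $k$, there are a unit-length graph, at most $k$ terminals and $x\in[0,1]^E$ with the following properties. The terminals can be connected by at most $\mu=\sum_ex_e$ edges, but every $F$ with $\mathcal S_F\ge\frac12\mathcal S_x$ has $\Omega(\mu\log k/\log\log k)$ edges.

*Proof:* Take $u$, its domain $T$, and $K$ from Fact 4. Extensions can be projected onto the compact convex hull of $u(T)$. By compactness, we may therefore assume that the ambient space $(Y,d)$ is finite. The minimax theorem gives a probability distribution $p$ on pairs of $Y$ such that every extension $\tilde u$ satisfies
$$\sum p_{ab}\,\|\tilde u_a-\tilde u_b\|^2/d(a,b)^2\ge K^2.$$

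Scale $d$ and $u$ so that all distances are at least 2. Join each pair $a,b$ by a path of $\lceil d(a,b)\rceil$ unit edges, each of weight $x^0_e=p_{ab}/\lceil d(a,b)\rceil$. In the resulting graph $G_0$, the map $u$ is 1-Lipschitz, $\sum_e x^0_e=1$, and $\mathcal S_{x^0}(u)\ge K^2/4$.

Let $\mu=|E(G_0)|$. Finite graphs have finite covers of arbitrarily large girth, because free groups are residually finite. Take a cover of $G_0$ with $N\ge\mu$ sheets and girth greater than $K^2\mu$. Form $G$ by identifying all lifts of each terminal, and give each lift of $e$ the weight $\mu x^0_e/N$.

The total weight is $\mu$. One lift of each direct path between terminals connects $T$ with at most $\mu$ edges. Averaging over fibers and using convexity gives $\mathcal S_x(u)\ge\mu K^2/4$.

Suppose $|F|\le K^2\mu$, since otherwise we are done. Then $F$ is a forest in the cover. The lift of $u$ is 1-Lipschitz on each of its trees, so Fact 2(c) extends it with Lipschitz constant $O(1)$. The extension descends to $G$ and gives $\mathcal S_F(u)=O(|F|)$. Hence $|F|=\Omega(K^2\mu)$. ∎

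## IV. Graphical Methods for Rounding

We now prove Theorem 1. We first replace the fractional graph by fractional paths, and then select whole paths.

### A. From fractional edges to fractional paths

An *ear* of an edge set $B$ is a simple path that has no edge in $B$ and has two distinct ends in $V(B)$. For an ear $\gamma$ with ends $a,b$, put
$$q_\gamma(f)=(f_a-f_b)^2/\ell(\gamma).$$
An *ear system* $y$ assigns nonnegative weights to ears. Its form is $\mathcal Q_y=\sum y_\gamma q_\gamma$, and its *cost* is $\sum y_\gamma\ell(\gamma)$. The *load* of an edge is the total weight of the ears through it.

If a path $\gamma$ is cut into pieces $\gamma_j$, Cauchy–Schwarz gives
$$q_\gamma\le\sum_jq_{\gamma_j}.\tag{4}$$
To *buy* edges is to add them to $B$ and cut them out of all ears. The remaining pieces keep their weights. Buying increases neither the cost nor any load. By (4), buying edges of load at most 1 does not decrease $\mathcal E_B+\mathcal Q_y$.

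Put $X_1=C_0\Lambda X$ for a sufficiently large $C_0$, and put $\mathcal S'=(1-\varepsilon/4)\mathcal S_x$.

**Lemma 1:** Every $B\supseteq F_0$ has an ear system $z$ of cost at most $X_1$ with $\mathcal E_B+\mathcal Q_z\ge\mathcal S'$.

*Proof:* Let $U=V(B)$, and let $d$ be the distance in $(V,E\setminus B)$. Use one shortest path for each pair of $U$ at finite distance. Finding the cheapest suitable $z$ is then a semidefinite program.

The forms on $\mathbb R^U$ that lie below some $\mathcal Q_z$ of cost at most $X_1$ make up a closed convex set. Suppose that $\mathcal S'-\mathcal E_B$ is outside it. A separating matrix must be positive semidefinite, so it is the Gram matrix of a Euclidean map $u$ on $U$. Separation says that
$$\mathcal S'(u)-\mathcal E_B(u)>X_1\operatorname{Lip}(u)^2,\tag{5}$$
where the Lipschitz constant refers to $d$.

We construct a Euclidean map $v$ on $V$ such that

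- $\mathcal S_x(v)\ge\mathcal S'(u)$;
- $\mathcal E_B(v)\le\mathcal E_B(u)$;
- $\operatorname{Lip}(v)^2\le C_0\Lambda\operatorname{Lip}(u)^2$.

If $\Lambda$ equals $\log_2|V|$ or $r^4$, extend $u$ on each component of $(V,E\setminus B)$ by Fact 2(b) or 2(c). Otherwise, compose $u$ with the map of Fact 3 for the points $u(T)$ and accuracy $\varepsilon/4$, and then extend by Fact 2(a). In that case the first property holds because $\mathcal S_x$ is a Laplacian form.

Since $x\le1$ on $B$,
$$\mathcal S'(u)\le\mathcal E_x(v)\le\mathcal E_B(u)+\operatorname{Lip}(v)^2\sum_{e\notin B}\ell_ex_e.$$
This contradicts (5). ∎

These ears may load an edge heavily, whereas a meter can be secured only once. The next lemma removes this defect.

**Lemma 2:** One can find a connected $B\supseteq F_0$ and an ear system $y$ with cost at most $X_1$ and loads at most 1, such that
$$\mathcal E_B+\mathcal Q_y\ge(1-\varepsilon/2)\mathcal S_x,\qquad \ell(B)\le\ell(F_0)+3X_1\ln(4/\varepsilon).$$

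*Proof:* Start with $B=F_0$, $y=0$ and $\lambda=0$. Take $z$ from Lemma 1 and update
$$y\leftarrow(1-t)y+tz,\qquad\lambda\leftarrow\lambda+t(1-\lambda).$$
Here $t$ is the largest value that keeps all loads at most 1 and $\lambda\le1-\varepsilon/4$. Buy the edges of load 1, and repeat until $\lambda=1-\varepsilon/4$. Every iteration except possibly the last buys an edge. Throughout, the cost is at most $X_1$ and $\mathcal E_B+\mathcal Q_y\ge\lambda\mathcal S'$.

The step sizes satisfy $\prod(1-t)=\varepsilon/4$, so $\sum t\le\ln(4/\varepsilon)$. Let $\nu$ be the sum of the load vectors of the systems $tz$. It dominates the load of $y$ at all times, and $\sum_e\ell_e\nu_e\le X_1\ln(4/\varepsilon)$. Bought edges have $\nu_e\ge1$, so their total length obeys the same bound.

It remains to connect $B$. Let $S$ avoid $V(F_0)$ and meet $V(B)$. Consider the first purchase of an edge with an end in $S$. The ears through that edge had total weight 1, visited $S$, and ended outside $S$. Thus $\nu(\partial S)\ge1$. By Fact 1, we can connect $B$ by buying edges of length at most $2X_1\ln(4/\varepsilon)$. ∎

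### B. Selecting whole paths

In this subsection, $B$ is connected, and $y$ has cost at most $\xi>0$ and loads at most $\delta$.

We *pick* ears one at a time, allowing repetitions. Let $m_e$ count the picks so far that contain $e$. An ear is *available* if
$$\sum_{e\in\gamma}\ell_e2^{m_e}\le2\ell(\gamma).$$
Only available ears may be picked. All ears are available at the start, and an unavailable ear stays unavailable.

**Lemma 3:** Let $A$ be the union of the picks, and let $p$ be their total length with multiplicity. Then $\sum_{\rm picks}q_\gamma\le4\mathcal E_A$, and the unavailable ears have total cost at most $2\delta p$.

*Proof:* When $\gamma$ is picked, availability and Cauchy–Schwarz give $q_\gamma\le2\sum_{e\in\gamma}2^{-m_e}\mathcal E_{\{e\}}$. Summing the geometric series on each edge proves the first claim.

A pick $\gamma$ increases $\sum_e\ell_e(2^{m_e}-1)$ by at most $2\ell(\gamma)$, so this sum is at most $2p$. An unavailable ear satisfies $\ell(\gamma)<\sum_{e\in\gamma}\ell_e(2^{m_e}-1)$. Multiply by $y_\gamma$, sum, and use the load bound. ∎

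**Lemma 4:** For $\eta\in(0,1]$, one can make picks of total length at most $C_1\eta\,\ell(B)$, after which every available ear satisfies
$$q_\gamma\le C_1\Bigl(\eta^{-1}\mathcal E_B+\sum_{\rm picks}q_{\gamma'}\Bigr).$$

*Proof:* See the Appendix. ∎

Lemma 4 controls each available ear separately. The next lemma controls their weighted sum.

**Lemma 5:** For $\alpha,\eta\in(0,1]$, one can make picks of total length
$$p\le C_2\Bigl(\eta\,\ell(B)+\frac{\xi}{\alpha\eta}\Bigr),$$
after which $\sum_{\rm available}y_\gamma q_\gamma\le\alpha\mathcal E_B+\mathcal E_A$.

*Proof:* First make the picks of Lemma 4. Ground one vertex of $B$, and regard forms as matrices on its other vertices. Write $q_\gamma=\chi_\gamma\chi_\gamma^\top/\ell(\gamma)$. The matrix $M_0=\alpha(\mathcal E_B+\sum_{\rm picks}q_\gamma)$ is positive definite, and every available ear has
$$\chi_\gamma^\top M_0^{-1}\chi_\gamma\le C_1\ell(\gamma)/(\alpha\eta).$$

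We raise a parameter $t$ from 0 to 4 while making new picks. Define
$$Y=\sum_{\rm available}y_\gamma q_\gamma,\qquad M=M_0+\sum_{\rm new\ picks}q_\gamma-tY,$$
$$\Phi=\sum_{\rm available}y_\gamma\,\chi_\gamma^\top M^{-1}\chi_\gamma,\qquad \Psi=\xi+\Phi+\sum_{\rm new\ picks}\ell(\gamma).$$
We keep $M$ positive definite. Initially $\Psi\le2C_1\xi/(\alpha\eta)$. When an ear becomes unavailable, $M$ increases and $\Phi$ decreases.

*Picking.* For an available ear $\gamma$, put
$$g_\gamma=\sum_{\gamma'\ \rm available}y_{\gamma'}(\chi_{\gamma'}^\top M^{-1}\chi_\gamma)^2.$$
By the Sherman–Morrison formula, picking $\gamma$ lowers $\Phi$ by at least $g_\gamma/(\ell(\gamma)+\chi_\gamma^\top M^{-1}\chi_\gamma)$. Pick it whenever this quotient is at least $\ell(\gamma)$. Such a pick does not increase $\Psi$. When no ear qualifies,
$$\sum_{\rm available}\frac{y_\gamma g_\gamma}{\ell(\gamma)}\le\sum_{\rm available}y_\gamma\bigl(\ell(\gamma)+\chi_\gamma^\top M^{-1}\chi_\gamma\bigr)\le\Psi.\tag{6}$$

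*Advancing.* Now increase $t$ by $\tau=\min\{4-t,\,1/(2\Psi)\}$. Lengths are at least 1, so $\operatorname{tr}(M^{-1}Y)\le\Phi$, and hence $\tau Y\preceq M/2$. Thus $M-\tau Y$ is positive definite, and
$$(M-\tau Y)^{-1}\preceq M^{-1}+2\tau M^{-1}YM^{-1}.$$
The increase in $\Phi$ is at most $2\tau$ times the left side of (6), hence at most $2\tau\Psi$.

Alternate the two operations. Up to $t=4$, the potential $\Psi$ grows by a factor of at most $e^8$. This bounds the length of the new picks and the number of steps. At the end $M\succ0$, so Lemma 3 gives
$$4Y\preceq\alpha\mathcal E_B+\sum_{\rm all\ picks}q_\gamma\preceq\alpha\mathcal E_B+4\mathcal E_A.$$
This proves the lemma. ∎

### C. The rounding algorithm

One round starts with a connected $B$ and an ear system of cost at most $\xi$ and loads at most 1. It has parameters $\alpha$, $\eta$ and $\delta\le\alpha$, and consists of three steps.

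*Step 1: Heavy edges.* The edges of load greater than $\delta$ have total length at most $\xi/\delta$. If a set avoids $V(B)$ and contains an end of such an edge, its boundary has load at least $\delta$. Fact 1 therefore connects these edges to $B$ with further length at most $2\xi/\delta$. Buy both sets of edges.

*Step 2: Picks.* Apply Lemma 5.

*Step 3: Update.* Discard the available ears and buy $A$. The new set $B'$ is connected. By Lemma 3, the remaining system $y'$ has cost at most $2\delta p$.

Step 1 does not decrease $\mathcal E_B+\mathcal Q_y$. By (4), the form of the unavailable ears is at most $\delta\mathcal E_A+\mathcal Q_{y'}$. Together with Lemma 5, this gives
$$\mathcal E_B+\mathcal Q_y\le(1+\alpha)(\mathcal E_{B'}+\mathcal Q_{y'}).\tag{7}$$

*Proof of Theorem 1:* If $X=0$, take $F=F_0$. Otherwise start from Lemma 2, and put $N=\ell(B)$ and $\alpha_0=\varepsilon/6$. Define $\omega>0$ and $\bar N$ by
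$$\bar N=N+196C_2\omega,\qquad\alpha_0\omega^2=X_1\bar N.$$
In round $i=0,1,\dots$, use
$$\omega_i=2^{-i}\omega,\quad\alpha_i=2^{-i}\alpha_0,\quad\eta_i=\frac{\omega_i}{\bar N},\quad\delta_i=\frac{\alpha_i\eta_i}{32C_2},\quad\xi_i=8^{-i}X_1=\alpha_i\eta_i\omega_i.$$

We show by induction that round $i$ starts with cost at most $\xi_i$ and adds length at most $98C_2\omega_i$. Step 1 adds at most $3\xi_i/\delta_i=96C_2\omega_i$, so $\ell(B)$ is still at most $\bar N$. Step 2 then has $p\le2C_2\omega_i$. The remaining cost is at most $4C_2\delta_i\omega_i=\xi_i/8$, as required.

Stop when $\xi_i\bar N\le\alpha_0$, and output $F=B$. As $F$ is connected and lengths are at least 1, every remaining ear has $q_\gamma\le\bar N\mathcal E_F$, and $\sum y_\gamma\le\xi_i$. Thus $\mathcal Q_y\le\alpha_0\mathcal E_F$. By (7) and Lemma 2,
$$\mathcal E_F\ge e^{-3\alpha_0}(1-\varepsilon/2)\mathcal S_x\ge(1-\varepsilon)\mathcal S_x.$$
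Minimizing over the nonterminal values gives the first part of (2).

For the second part,
$$\sqrt{\ell(F)}\le\sqrt{\bar N}=\frac{N+196C_2\omega}{\sqrt{\bar N}}\le\sqrt N+196C_2\sqrt{X_1/\alpha_0},$$
and $\sqrt N\le\sqrt{\ell(F_0)}+\sqrt{12X_1/\varepsilon}$ by Lemma 2.

There are logarithmically many rounds. Lemma 2 creates polynomially many ears, and each is cut into at most $|V|$ pieces. The potential in Lemma 5 is $O(\omega)$. The running time follows. ∎

## V. Discussions of Application Environments

### A. Integration with phasor measurement units

As in [1], a direct angle measurement acts as a flow meter on an added edge to $R$. Adding such edges to a planar graph leaves it without a $K_6$ minor. Theorem 2 therefore keeps its constant factor, with $\kappa$ now covering these measurements too.

### B. Protection under a hard budget

In this subsection and the next, $G$ is connected, all meters are flow meters of unit length, and $T=\mathcal D\cup\{R\}$. The *risk* of a design is $\max_{w\in\mathcal W}\operatorname{ex}(w)/\rho_w$.

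**Corollary 2:** Let $F_0$ be a tree on $T$, let $\eta\in(0,1]$, and let $K\ge(1+\eta)|F_0|$. One can find at most $K$ meters, including $F_0$, whose risk is within a factor $O(\eta^{-1}\min\{r^2,\sqrt{\log k}\})$ of the least risk of any $K$ meters.

*Proof:* Let $x$ minimize the fractional risk subject to $\sum_e x_e\le K$. Apply Theorem 1 with $\varepsilon=\frac12$ to $\mu x$, where $\mu=\eta^2/(32C^2\Lambda)$. Then
$$\sqrt{|F|}\le\sqrt{K/(1+\eta)}+\eta\sqrt K/4\le\sqrt K.$$
The risk grows by a factor of at most $\sqrt{2/\mu}$. ∎

On planar networks, the Steiner tree approximation scheme of [18] supplies $F_0$. This gives a constant-factor approximation, with no budget violation, whenever the budget exceeds the minimum Steiner tree size by a fixed percentage.

### C. Extension to incremental protection

Bi and Zhang also proposed securing meters in stages. For a fixed risk function, a single installation order serves all budgets.

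**Corollary 3:** For $\varepsilon\in(0,\frac12]$, one can order the meters so that the following holds for every $K$. The first $O(\Lambda K/\varepsilon)$ meters have risk at most $1+\varepsilon$ times that of any $K$ meters from which $\mathcal D$ is observable.

*Proof:* Let $F_0$ be a 2-approximate Steiner tree. Obtain $F_{j+1}$ from $F_j$ by applying Theorem 1 to the best fractional design of budget $2^j|F_0|$. Summing (2) gives $|F_{j+1}|=O(\Lambda2^j|F_0|/\varepsilon)$. Install these nested sets in order. Observability forces $K\ge|F_0|/2$, so some $j$ has $K\le2^j|F_0|\le2K$. The set $F_{j+1}$ has the claimed size and risk. ∎

## VI. Conclusions

In planar networks of identical flow meters, the cost of protection under noise is described by two quantities: the Steiner tree of [1] and a convex program. The description is accurate up to a constant factor and a small fixed slack in the tolerances. On general graphs, the worst-case rounding loss is logarithmic in the number of terminals, up to a factor $\log\log k$. Both the upper and the lower bound come from Lipschitz extension into Hilbert space.

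The constants are large, and we have not tested the algorithm numerically. The guarantee of Theorem 2 degrades with $\kappa$ and $\beta$, so it does not give a good approximation for arbitrary placements of injection meters or for widely varying accuracies.

## Appendix: Proof of Lemma 4

Let $U=V(B)$. Form a resistor network on $U$ with resistance $\eta\ell_e$ on each $e\in B$, and with a resistor of resistance $\ell(\gamma)$ between the ends of each pick. Its effective resistance $\operatorname{res}$ is a metric, and picks only decrease it. Since $(f_a-f_b)^2$ is at most $\operatorname{res}(a,b)$ times the energy of $f$, it suffices to achieve $\operatorname{res}(a,b)\le C_1\ell(\gamma)$ for every available ear with ends $a,b$.

We also maintain a graph $\Gamma$ on $U$, regarded as a union of line segments. It starts as $B$ with lengths $\eta\ell_e$. Each of its edges will be at least as long as the effective resistance between its ends. Hence $\operatorname{res}\le d_\Gamma$ on $U$.

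### The procedure

Process the scales $L=1,365,365^2,\dots$ in order. An ear belongs to scale $L$ if $L/365<\ell(\gamma)\le L$. It is *far* if its ends have $d_\Gamma>365L$ at the start of that scale.

Choose a maximal $Z\subseteq U$ with pairwise distances greater than $5L$ in $\Gamma$. Assign each $a\in U$ a center $z(a)\in Z$ within distance $5L$. Then do the following.

1. Pick available far ears as long as the pairs $z(a)z(b)$ picked in this step form a forest on $Z$.
2. While an available far ear has $\operatorname{res}(a,b)>336L$, pick it.
3. For every far ear with $\operatorname{res}(a,b)\le336L$, add to $\Gamma$ an edge $ab$ of length $336L$. This includes every pick.

Afterwards, every available ear of this scale has $\operatorname{res}(a,b)\le365L\le365^2\ell(\gamma)$. It remains to bound the total length of the picks.

### Step 2 makes no more picks than step 1

Let the two steps make $n_1$ and $n_2$ picks. Let $\mathbf L$ be the grounded Laplacian after step 1. Put $\iota(a)=\mathbf L^{-1/2}\mathbf 1_a$, with $\iota=0$ at the ground. Then $\|\iota(a)-\iota(b)\|^2$ is the effective resistance at that time.

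For the $i$th pick of step 2, put
$$\psi_i=\iota(a_i)-\iota(b_i)+\sqrt{\ell(\gamma_i)}\,o_i,$$
where the $o_i$ are new orthonormal directions. Let $\operatorname{res}_i$ be the effective resistance between its ends just before it is picked. Repeated use of the matrix determinant lemma gives
$$\|\psi_1\wedge\dots\wedge\psi_{n_2}\|^2=\prod_i\bigl(\ell(\gamma_i)+\operatorname{res}_i\bigr)\ge(336L)^{n_2}.\tag{8}$$

For the $j$th forest edge $zz'$, the vector $\phi_j=\iota(z)-\iota(z')$ has squared norm at most $5L+L+5L$. Since step 1 could not continue, $z(a_i)$ and $z(b_i)$ are joined by a path in the forest. Therefore
$$\psi_i=\sum_jN_{ji}\phi_j+\zeta_i,\qquad\|\zeta_i\|^2\le(2\sqrt{5L})^2+L=21L,$$
where column $i$ of $N$ is the signed incidence vector of that path. The matrix $N$ is a network matrix, so all its minors are $0$ or $\pm1$.

Expand the wedge product in the vectors $\phi_j$ and $\zeta_i$. There are at most $2^{n_1+n_2}$ terms. Each coefficient is, up to sign, a minor of $N$, so each term has norm at most $(21L)^{n_2/2}$. Since $336=16\cdot21$, comparison with (8) gives $4^{n_2}\le2^{n_1+n_2}$. Thus $n_2\le n_1$.

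### Charging the picks to a tree

We maintain a rooted metric tree $\mathcal T$ with a 1-Lipschitz map into $\Gamma$. At the start of scale $L$, every point of $U$ is within distance $L$ of its image. Initially, $\mathcal T$ is a spanning tree of $\Gamma$, of length at most $\eta\ell(B)$.

We show that at each scale the invariant can be restored while shortening $\mathcal T$ by $\Omega(n_1L)$. The picks of that scale have total length at most $2n_1L$, so summing over scales proves the lemma. If $n_1=0$, we keep the tree. Assume $n_1\ge1$.

*Pruning.* Let $\mathcal T_1$ consist of the root and all points with a descendant at distance at least $L$. Let $\lambda$ be its number of non-root leaves. Disjoint paths of length $L$ were removed below these leaves, so pruning saves at least $\lambda L$. The root, leaves and branch points divide $\mathcal T_1$ into at most $2\lambda$ segments. Every point of $U$ is within $2L$ of its image.

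*Partners.* At least $n_1+1$ centers are touched by the forest of step 1. For each such center $z$, choose a point $\hat z\in\mathcal T_1$ whose image is within $2L$ of $z$. These points are more than $L$ apart. Also choose a forest neighbor $z^*$ of $z$.

Before step 3, the images of $\hat z$ and $\hat z^*$ were more than $(365-14)L=351L$ apart. The two points are therefore more than $351L$ apart in $\mathcal T_1$. After step 3, their images are at most $(336+14)L=350L$ apart.

*Intervals.* Only $O(\lambda)$ of the points $\hat z$ lie within $351L$ of an end of a segment. Each remaining point is the midpoint of a closed interval $I_z$ of radius $351L$ inside a segment. By the separation of the points, a greedy choice keeps a constant fraction of these intervals and makes them pairwise disjoint.

Draw an arc from each kept interval $I_z$ to the kept interval containing $\hat z^*$, if there is one. There are no loops and all outdegrees are at most 1, so this graph is 3-colorable. Keep a largest color class, of size $m$. Then $n_1=O(\lambda+m)$, and no kept interval contains the partner of a kept midpoint.

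*Exchange.* Remove the interiors of the $m$ intervals from $\mathcal T_1$, and regard each of the $m+1$ components as a node. Together with the $m$ midpoints, these nodes form a tree whose $2m$ edges are the half-intervals.

Add a link of length $350L$ from each midpoint $\hat z$ to $\hat z^*$, mapped along a shortest path of the updated $\Gamma$. Each link joins its own midpoint to a component, so the links form a forest. Extend them to a spanning tree using $m$ half-intervals, and delete the other $m$.

This replaces length $351mL$ by length $350mL$. Every point of $U$ is within $353L\le365L$ of the image of the new tree, which restores the invariant for the next scale. The total saving is at least $(\lambda+m)L=\Omega(n_1L)$. ∎
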